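# A short proof of the Schur complement bounds for optimal control problems constrained by diffusion equations with uncertain inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the eigenvalue bounds of Benner, Onwunta and Stoll for Schur complement approximations in stochastic Galerkin optimal control. Their theorem places the spectrum of the preconditioned Schur complement in $[1/(2(1+\alpha)),1)$, provided that the variance penalty $\alpha\ge0$ lies below a threshold determined by a condition number. The original proof rests on a theorem about symmetrized products of positive definite matrices. We replace that theorem by a difference of two squares. Under the same hypotheses, this yields the interval $[1/(2+\alpha),1)$ for both the stationary and the unsteady problem. The lower bound needs no threshold on $\alpha$.

---

The stochastic Galerkin finite element method (SGFEM) turns an optimal control problem with a random diffusion coefficient into a large saddle point system. Block-diagonal preconditioners for such systems require a good approximation of the Schur complement [9]. For deterministic problems, Pearson and Wathen [12] introduced a factorized approximation whose preconditioned eigenvalues lie in $[1/2,1]$, and Pearson, Stoll and Wathen [11] treated the time-dependent case. Benner, Onwunta and Stoll [1] carried the construction over to random inputs, with a cost functional that penalizes the variance of the state with a weight $\alpha$. Their main result [1, Theorem 3] and its unsteady analogue [1, Theorem 5] give the interval $[1/(2(1+\alpha)),1)$ for $\alpha$ below an explicit threshold. Li, Onwunta and Sousedík [7, Theorem 4.6] quote a version of this result as the first step in their analysis of hierarchical preconditioners. We know of no other proof than that of [1].

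The difficulty lies in the upper bound. For $\alpha>0$, the approximation contains a cross term of the form $XY+YX$, with $X$ and $Y$ positive definite, and such a matrix can be indefinite. In [1] its positivity is obtained from a theorem of Nicholson [10]. Products of this kind were also studied by Strang [14], by Gustafson [4] through operator angles, and by Conley, Pucci and Serrin [2]. One could appeal instead to Wielandt's inequality, for which we refer to Lin and Sinnamon [8]. Each of these routes imports a general inequality that needs a proof of its own.

Here we use the fact that the variance penalty distinguishes only two parts of a vector, namely its mean and its fluctuation. As a result, the cross term is a weighted difference of the energies of two vectors which differ only in the sign of the fluctuation, and the threshold of [1] can be read off from the weights. The rest of the proof is one chain of three inequalities. We need no external matrix inequality, matrix square root or similarity transformation.

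Two ingredients are borrowed. Reducing the upper bound to the sign of the cross term is the strategy of [1, 11, 12]. Passing to the sum and difference of two vectors is familiar from Wielandt's inequality, where it describes the cases of equality [8]. Our contribution is the short, direct argument, along with the better lower bound and the more flexible hypothesis that come with it.

Section 1 fixes the matrices and the hypothesis. Section 2 contains the complete proof of the main theorem, and Section 3 applies the same argument to the unsteady problem. Section 4 examines the hypothesis and the constants in two examples.

## 1 Problem statement

Let $\alpha\ge0$ and $\beta>0$. As in [1], the task is to minimize

$$
\frac12\|y-\bar y\|^2_{L^2(\mathcal D)\otimes L^2(\Omega)}+\frac\alpha2\|\mathrm{std}(y)\|^2_{L^2(\mathcal D)}+\frac\beta2\|u\|^2_{L^2(\mathcal D)\otimes L^2(\Omega)}
$$

subject to $-\nabla\cdot(a_N\nabla y)=u$ with homogeneous Dirichlet conditions. The coefficient $a_N$ depends on $N$ random variables. The SGFEM uses $J$ finite element functions, with mass matrix $M$, and orthogonal polynomials $\psi_0=1,\psi_1,\dots,\psi_{P-1}$. Set $G_0=\mathrm{diag}(\mathbb E\psi_0^2,\dots,\mathbb E\psi_{P-1}^2)$ and

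$$
s:=\sqrt{1+\alpha}\ \ge 1 .
$$

We write $x\in\mathbb R^{JP}$ as $x=(v,w)$, where $v$ holds the $J$ coefficients belonging to $\psi_0$ (the mean) and $w$ holds the others (the fluctuation). In this partition, the mass matrix $\mathcal M=G_0\otimes M$ and the matrix $\mathcal M_\alpha$ of the two state terms of the cost are

$$
\mathcal M=\begin{bmatrix}M'&0\\0&M''\end{bmatrix},\qquad
\mathcal M_\alpha=\begin{bmatrix}M'&0\\0&s^2M''\end{bmatrix},\tag{1}
$$

with $M'$ and $M''$ symmetric positive definite (SPD). The stochastic Galerkin stiffness matrix is denoted by $\mathcal K$. As in [1], we assume throughout that it is SPD. Our theorems use no other properties of these three matrices.

We write $\lambda(X)$ for the spectrum of $X$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. If $X$ is SPD, then $\|x\|_X^2=x^TXx$ and $\kappa(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$.

### 1.1 The restriction on the variance penalty

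Call a number $\kappa\ge1$ *admissible* if there is an SPD matrix $\mathcal H=\mathrm{diag}(H',H'')$, partitioned as in (1), such that

$$
\mathcal H\preceq\mathcal K\preceq\kappa\,\mathcal H .\tag{2}
$$

Both condition numbers used in [1] are admissible:

- Theorem 3 there uses $\kappa(\mathcal C)$, where $\mathcal C=\mathcal M^{-1/2}\mathcal K\mathcal M^{-1/2}$. Take $\mathcal H=\lambda_{\min}(\mathcal C)\,\mathcal M$.
- Theorem 5 there uses $\kappa(\mathcal K)$. Take $\mathcal H=\lambda_{\min}(\mathcal K)\,I$.

In both cases the hypothesis of [1] is

$$
\alpha<\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2-1,\tag{3}
$$

where the right-hand side is read as $+\infty$ if $\kappa=1$. This says that $s(\sqrt\kappa-1)<\sqrt\kappa+1$, or $\sqrt\kappa\,(s-1)<s+1$. Hence (3) is equivalent to

$$
\kappa\,(s-1)^2<(s+1)^2.\tag{4}
$$

## 2 The stationary control problem

The matrix of the discrete optimality system is

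$$
\mathcal A=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},\qquad
A=\begin{bmatrix}\mathcal M_\alpha&0\\0&\beta\mathcal M\end{bmatrix},\qquad
B=[-\mathcal K\ \ \mathcal M].
$$

Its Schur complement $S=BA^{-1}B^T$ and the approximation $S_1$ proposed in [1] are the SPD matrices

$$
S=\mathcal K\mathcal M_\alpha^{-1}\mathcal K+\frac1\beta\mathcal M,\qquad
S_1=\Big(\mathcal K+\frac{s}{\sqrt\beta}\mathcal M\Big)\mathcal M_\alpha^{-1}\Big(\mathcal K+\frac{s}{\sqrt\beta}\mathcal M\Big).
$$

Every eigenvalue of $S_1^{-1}S$ is therefore a value of the Rayleigh quotient $x^TSx/x^TS_1x$ at some real $x\neq0$.

### 2.1 Bounding the preconditioned Schur complement

We start with the cross term of $S_1$. The following inequality is the one for which [1] invokes [10]; we prove it directly.

**Proposition 1.** *If (3) holds for an admissible $\kappa$, then $x^T\mathcal K\mathcal M_\alpha^{-1}\mathcal Mx>0$ for all $x\ne0$.*

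*Proof.* Let $x=(v,w)\neq0$ and put $z_\pm=(sv,\pm w)$. By (1), $\mathcal M_\alpha^{-1}\mathcal Mx=(v,s^{-2}w)$, so that

$$
(s+1)z_+-(s-1)z_-=2s\,x,\qquad (s+1)z_++(s-1)z_-=2s^2\mathcal M_\alpha^{-1}\mathcal Mx .
$$

Since $\mathcal H$ is block diagonal, $\|z_-\|_{\mathcal H}=\|z_+\|_{\mathcal H}>0$. The symmetry of $\mathcal K$, followed by (2) and (4), now gives

$$
\begin{aligned}
4s^3\,x^T\mathcal K\mathcal M_\alpha^{-1}\mathcal Mx
&=(s+1)^2\|z_+\|_{\mathcal K}^2-(s-1)^2\|z_-\|_{\mathcal K}^2\\
&\ge\big[(s+1)^2-\kappa(s-1)^2\big]\,\|z_+\|_{\mathcal H}^2>0.\qquad\square
\end{aligned}
$$

**Theorem 1.** *Let $\alpha\ge0$ and $\beta>0$. Every eigenvalue of $S_1^{-1}S$ is at least $1/(2+\alpha)$. If (3) holds for an admissible $\kappa$, for instance for $\kappa=\kappa(\mathcal C)$, then*

$$
\lambda(S_1^{-1}S)\subset\Big[\frac1{2+\alpha},\,1\Big)\subseteq\Big[\frac1{2(1+\alpha)},\,1\Big).
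$$

*Proof.* Let $x=(v,w)\ne0$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm defined by $\mathcal M_\alpha^{-1}$. Put

$$
f=\mathcal Kx,\qquad g=\frac{s}{\sqrt\beta}\mathcal Mx,\qquad r=\frac1{\sqrt\beta}\|x\|_{\mathcal M}.
$$

Then $x^TSx=\|f\|^2+r^2$ and $x^TS_1x=\|f+g\|^2$. By (1), $\beta\|g\|^2=s^2\|v\|_{M'}^2+\|w\|_{M''}^2$, and so $r\le\|g\|\le sr$. Under (3), Proposition 1 gives $\langle f,g\rangle>0$. Hence

$$
\|f\|^2+r^2\;<\;\|f+g\|^2\;\le\;(\|f\|+sr)^2\;\le\;(1+s^2)\big(\|f\|^2+r^2\big).\tag{5}
$$

The last two steps are the triangle inequality and the Cauchy–Schwarz inequality in $\mathbb R^2$, and they do not use (3). Since $1+s^2=2+\alpha$, both assertions follow. $\square$

With $\kappa=\kappa(\mathcal C)$, this proves [1, Theorem 3] in full.

### 2.2 Bounding the preconditioned optimality system

The standard eigenvalue relation for saddle point matrices [3] now gives the inclusion of [1, Theorem 4], with smaller intervals when $\alpha>0$. We include its derivation for completeness.

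**Theorem 2.** *Suppose that (3) holds for an admissible $\kappa$. Let $\mathcal P_0=\mathrm{diag}(A,S_1)$ and $\theta=\sqrt{1+4/(2+\alpha)}$. Then*

$$
\lambda(\mathcal P_0^{-1}\mathcal A)\subset\Big(\frac{1-\sqrt5}2,\frac{1-\theta}2\Big]\cup\{1\}\cup\Big[\frac{1+\theta}2,\frac{1+\sqrt5}2\Big).
$$

*Proof.* Let $(p,q)$ be an eigenvector with eigenvalue $\lambda\ne1$. The first block row gives $(\lambda-1)p=A^{-1}B^Tq$, so $q\ne0$. The second, $Bp=\lambda S_1q$, then gives $Sq=\lambda(\lambda-1)S_1q$. Thus $\lambda=\frac12(1\pm\sqrt{1+4\mu})$ for some $\mu\in\lambda(S_1^{-1}S)$, and Theorem 1 applies. $\square$

## 3 The parabolic control problem

Consider next the constraint $\partial_ty-\nabla\cdot(a_N\nabla y)=u$, with the cost integrated over time. The discretization in [1] takes $n_t\ge2$ implicit Euler steps of length $\tau>0$ and applies the trapezoidal rule to the cost. Let $J_0\in\mathbb R^{n_t\times n_t}$ be the bidiagonal matrix with $1$ on the diagonal and $-1$ on the subdiagonal, and let $D=\mathrm{diag}(\frac12,1,\dots,1,\frac12)$. Define

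$$
\mathcal K_t=J_0\otimes\mathcal M+\tau I\otimes\mathcal K,\qquad
\mathcal N=I\otimes\mathcal M,\qquad
\mathcal M_1=D\otimes\mathcal M_\alpha,\qquad
\mathcal M_2=D\otimes\mathcal M .
$$

The Schur complement and its approximation [1, (71) and (73)] are

$$
S_t=\frac1\tau\mathcal K_t\mathcal M_1^{-1}\mathcal K_t^T+\frac\tau\beta\mathcal N\mathcal M_2^{-1}\mathcal N,\qquad
\hat S=\frac1\tau\Big(\mathcal K_t+\frac{\tau s}{\sqrt\beta}\mathcal N\Big)\mathcal M_1^{-1}\Big(\mathcal K_t+\frac{\tau s}{\sqrt\beta}\mathcal N\Big)^T.
$$

The outer factors of $\hat S$ are block triangular with SPD diagonal blocks, so $\hat S$ is SPD. The next result contains [1, Theorem 5].

**Theorem 3.** *Let $\alpha\ge0$ and $\beta,\tau>0$. Every eigenvalue of $\hat S^{-1}S_t$ is at least $1/(2+\alpha)$. If (3) holds for an admissible $\kappa$, for instance for $\kappa=\kappa(\mathcal K)$, then*

$$
\lambda(\hat S^{-1}S_t)\subset\Big[\frac1{2+\alpha},\,1\Big).
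$$

*Proof.* Let $x\ne0$, and use the inner product and norm defined by $\mathcal M_1^{-1}$. Put

$$
f=\mathcal K_t^Tx,\qquad g=\frac{\tau s}{\sqrt\beta}\mathcal Nx,\qquad r=\frac\tau{\sqrt\beta}\|\mathcal Nx\|_{\mathcal M_2^{-1}} .
$$

Then $\tau x^TS_tx=\|f\|^2+r^2$ and $\tau x^T\hat Sx=\|f+g\|^2$. By (1), $\mathcal M_2^{-1}\preceq s^2\mathcal M_1^{-1}\preceq s^2\mathcal M_2^{-1}$, so again $r\le\|g\|\le sr$. The last two inequalities of (5) therefore hold and give the lower bound.

For the first inequality of (5), assume (3). It suffices to show that $\langle f,g\rangle>0$. We have

$$
\frac{\sqrt\beta}{\tau s}\langle f,g\rangle
=x^T\big(J_0D^{-1}\otimes\mathcal M\mathcal M_\alpha^{-1}\mathcal M\big)x
+\tau\,x^T\big(D^{-1}\otimes\mathcal K\mathcal M_\alpha^{-1}\mathcal M\big)x .
$$

The second term is positive by Proposition 1, applied at each time step. For the first, expanding both sides shows that, for all $z\in\mathbb R^{n_t}$,

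$$
z^T\big(J_0D^{-1}+D^{-1}J_0^T\big)z=(2z_1-z_2)^2+\sum_{i=2}^{n_t-1}(z_i-z_{i+1})^2+3z_{n_t}^2.\tag{6}
$$

The matrix in the first term has symmetric part $\frac12(J_0D^{-1}+D^{-1}J_0^T)\otimes\mathcal M\mathcal M_\alpha^{-1}\mathcal M$. By (6), this is a Kronecker product of positive semidefinite matrices, so the first term is nonnegative. $\square$

**Remark 1.** The separation of the cross term into a time-stepping part and a diffusion part follows [1, 11]. In the proof of [1, Theorem 5], the time-stepping factor is printed as $D^{1/2}(J_0+J_0^T)D^{-1/2}$, which is not symmetric for $n_t\ge3$. The factor that arises there is $D^{1/2}(J_0D^{-1}+D^{-1}J_0^T)D^{1/2}$, and (6) supplies its positivity.

On quasi-uniform meshes of size $h$, both $\kappa(\mathcal C)$ and $\kappa(\mathcal K)$ grow like $h^{-2}$, so the thresholds of [1] tend to zero under refinement. The freedom to choose $\mathcal H$ in (2) avoids this. We use the comparison with a deterministic coefficient that is standard in the analysis of mean-based preconditioners [6, 13].

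**Corollary 1.** *Let $\bar a$ be a bounded, positive, deterministic function on $\mathcal D$. Suppose that, almost everywhere in $\mathcal D\times\Omega$,*

$$
|a_N-\bar a|\le\delta\,\bar a,\qquad\text{where}\quad 0\le\delta<\frac{2\sqrt{1+\alpha}}{2+\alpha}.
$$

*Then the spectra of $S_1^{-1}S$ and $\hat S^{-1}S_t$ lie in $[1/(2+\alpha),1)$ for every mesh, polynomial degree, time step and $\beta>0$.*

*Proof.* Note that $\delta<2s/(1+s^2)\le1$. If $y_x$ is the function with coefficient vector $x$, then $x^T\mathcal Kx=\mathbb E\int_{\mathcal D}a_N|\nabla y_x|^2$. With $\bar K$ the finite element stiffness matrix of $\bar a$, it follows that

$$
(1-\delta)\,G_0\otimes\bar K\preceq\mathcal K\preceq(1+\delta)\,G_0\otimes\bar K .
$$

Since $G_0$ is diagonal, $\kappa=(1+\delta)/(1-\delta)$ is admissible. For this $\kappa$, condition (4) is equivalent to $\delta(1+s^2)<2s$. Theorems 1 and 3 now apply. $\square$

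## 4 Examples

**The test problem of [1].** There $a_N=1+\sigma_a\sum_{i=1}^N\sqrt{\lambda_i}\,\varphi_i\,\xi_i$ with $|\xi_i|\le1$. The pairs $(\lambda_i,\varphi_i)$ are normalized eigenpairs of a continuous covariance kernel whose diagonal is at most $1$. By Mercer's theorem [5], $\sum_i\lambda_i\varphi_i^2\le1$ pointwise, so the Cauchy–Schwarz inequality gives $|a_N-1|\le\sigma_a\sqrt N$.

For $\alpha=1$, Corollary 1 requires $\delta<2\sqrt2/3\approx0.94$. It therefore applies on every mesh when $\sigma_a\le0.1$ and $N\le6$, since then $\sigma_a\sqrt N<0.25$. By contrast, the hypotheses of [1] with $\alpha=1$ require $\kappa(\mathcal C)$ or $\kappa(\mathcal K)$ to be less than $17+12\sqrt2<34$.

**Sharpness for matrices of the form (1).** Take

$$
\mathcal M=I_2,\qquad \mathcal M_\alpha=\mathrm{diag}(1,s^2),\qquad
\mathcal K=\begin{bmatrix}1&\delta\\\delta&1\end{bmatrix},\quad 0\le\delta<1,
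$$

so that $\kappa(\mathcal C)=\kappa(\mathcal K)=(1+\delta)/(1-\delta)$.

If $\delta=0$ and $\beta=s^{-2}$, then $S$ and $S_1$ are diagonal, with first entries $1+s^2$ and $(1+s^2)^2$. The lower bound $1/(2+\alpha)$ of Theorem 1 is thus attained.

For general $\delta$ and $\beta$, the vector $x=(1,-s)$ gives

$$
x^T(S_1-S)x=\frac\alpha\beta+\frac2{\sqrt\beta}\big(2s-\delta(1+s^2)\big).
$$

If $\alpha$ exceeds the right-hand side of (3) with $\kappa=\kappa(\mathcal C)$, then $\delta(1+s^2)>2s$. The expression above is then negative for large $\beta$, and $S_1^{-1}S$ has an eigenvalue greater than $1$. In this class of matrices, therefore, no larger threshold depending only on $\kappa$ is valid for all $\beta$.

## 5 Conclusions and outlook

The stationary Schur complement bound of [1] follows from the difference of squares in Proposition 1 and the chain (5). The unsteady bound needs only the sum of squares (6) in addition. The same argument raises the lower bound to $1/(2+\alpha)$ and, for coefficients as in Corollary 1, gives a condition on $\alpha$ that does not depend on the discretization.

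Like the theorems of [1], these results concern $S_1$ and $\hat S$ with their factors inverted exactly. The mean-based and multigrid approximations of those factors used in practice require separate estimates, which we have not pursued.

## References

[1] P. Benner, A. Onwunta, and M. Stoll, *Block-diagonal preconditioning for optimal control problems constrained by PDEs with uncertain inputs*, Preprint MPIMD/15-05, Max Planck Institute Magdeburg, 2015. Journal version: SIAM Journal on Matrix Analysis and Applications, 37 (2016), pp. 491–518. Statements and numbering refer to the preprint.

[2] C. H. Conley, P. Pucci, and J. Serrin, *Elliptic equations and products of positive definite matrices*, Mathematische Nachrichten, 278 (2005), pp. 1490–1508.

[3] B. Fischer, A. Ramage, D. J. Silvester, and A. J. Wathen, *Minimum residual methods for augmented systems*, BIT, 38 (1998), pp. 527–543.

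[4] K. Gustafson, *The angle of an operator and positive operator products*, Bulletin of the American Mathematical Society, 74 (1968), pp. 488–492.

[5] H. Hochstadt, *Integral Equations*, Wiley, New York, 1973.

[6] M. Kubínová and I. Pultarová, *Block preconditioning of stochastic Galerkin problems: New two-sided guaranteed spectral bounds*, arXiv:1904.13110.

[7] Z. Li, A. Onwunta, and B. Sousedík, *Stochastic Galerkin method and hierarchical preconditioning for PDE-constrained optimization*, arXiv:2512.23804.

[8] M. Lin and G. Sinnamon, *The generalized Wielandt inequality in inner product spaces*, arXiv:1201.6294.

[9] M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM Journal on Scientific Computing, 21 (2000), pp. 1969–1972.

[10] D. W. Nicholson, *Eigenvalue bounds for AB+BA, with A, B positive definite matrices*, Linear Algebra and its Applications, 24 (1979), pp. 173–183.

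[11] J. W. Pearson, M. Stoll, and A. J. Wathen, *Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems*, SIAM Journal on Matrix Analysis and Applications, 33 (2012), pp. 1126–1152.

[12] J. W. Pearson and A. J. Wathen, *A new approximation of the Schur complement in preconditioners for PDE-constrained optimization*, Numerical Linear Algebra with Applications, 19 (2012), pp. 816–829.

[13] C. E. Powell and H. C. Elman, *Block-diagonal preconditioning for spectral stochastic finite-element systems*, IMA Journal of Numerical Analysis, 29 (2009), pp. 350–375.

[14] W. G. Strang, *Eigenvalues of Jordan products*, American Mathematical Monthly, 69 (1962), pp. 37–40.
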